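# Bayesian Bandits, Budgeted Learning, and the Price of an Unknown Exchangeable Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a policy for the finite-horizon multi-armed bandit problem loses, relative to the Bayesian optimum, by not knowing the prior. Goel, Guha and Munagala showed that this *oblivious computational regret* vanishes for i.i.d. priors with non-decreasing hazard rate, and that it can be constant for other priors. We allow every exchangeable prior. We assume instead that the rewards come from a log-concave exponential family on $[0,1]$, such as the Bernoulli family.

For every $K$, we give one prior-free policy whose per-step reward over $KT$ steps is at least the Bayes-optimal per-step reward over $T$ steps, minus $O(1/K)$. This holds for all $T\ge K$ and any number of arms, and the rate $1/K$ is optimal. For budgeted learning, a $K$-fold budget leaves a gap of $O(e^{-K/2})$, and a gap of $e^{-O(K)}$ is unavoidable. Without an assumption on the rewards, both gaps can be of order $K^{-1/2}$.

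The upper bounds rest on an exact comparison theorem. Among all adaptive policies that obey given limits on how many arms are played how often, keeping the empirical leaders is optimal, whatever the exchangeable prior.

## 1 Introduction

In the Bayesian multi-armed bandit problem, the means $p_1,\dots,p_n$ of $n$ arms are drawn from a prior. A policy plays one arm at a time and sees a random reward with that arm's mean. Two objectives are standard.

**Finite Horizon:** The policy makes $T$ plays and keeps the rewards. We write $OPT(T)$ for the best expected *per-step* reward of a policy that knows the prior.

**Budgeted Learning:** The policy makes at most $T$ plays, chooses an arm, and is paid that arm's mean. We write $BL(T)$ for the best expected payoff of a policy that knows the prior.

When $n$ is comparable to $T$, the best arm is generally out of reach, and these two quantities are the meaningful benchmarks. For known independent priors, both can be approximated within constant factors [12, 13].

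Goel, Guha and Munagala [10] asked how closely they can be approached by an *oblivious* policy, meaning one that is not told the prior. They obtained a per-step gap of $O(\log\log T/\log T)$ for i.i.d. priors with non-decreasing hazard rate. They also gave i.i.d. priors that force a constant gap.

The hazard rate condition makes the best of $T$ random arms nearly as good as the best of $T/\mathrm{polylog}\,T$ random arms, so a policy can afford to explore wastefully. A general prior may hide rare good arms among many mediocre ones, and the optimal policy tunes its tests to find them. We ask how much this tuning is worth. In the spirit of Bulow and Klemperer [4], we measure the answer in extra resources: *if the oblivious policy has $K$ times as many plays, how far behind can it be?*

A baseline is easy to obtain. Under a symmetric prior, we may assume that the optimal policy uses only the first $T+1$ arms. Running the minimax policy MOSS [1] on those arms leaves a gap of $O(K^{-1/2})$ in both problems. We know of no better earlier bound that is uniform in the prior, in $n$ and in $T$.

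**Many-armed bandits and elimination policies.** Work on infinitely many arms [3, 6, 19] gives sharp or nearly sharp regret bounds when the prior follows a power law near the best possible mean. De Heide et al. [16] show that cumulative regret cannot adapt to an unknown fraction of optimal arms.

For choosing one arm, the standard prior-free policies are Successive Rejects [2] and Sequential Halving [18]. Zhao et al. [20] bound the probability that the latter returns a poor arm, and match lower bounds up to logarithmic factors on natural classes of instances. For error exponents, a loss of order $\log n$ is unavoidable [5, 7, 11]. These results do not give a constant-factor comparison with the Bayesian optimum for an arbitrary prior.

### 1.1 Our Results

A prior is *exchangeable* if it is invariant under relabeling the arms. Examples are i.i.d. priors, mixtures of i.i.d. priors, and a random permutation of any fixed list of means. Some symmetry is necessary, since otherwise the prior could simply name the one good arm among very many.

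Our assumption on the rewards is Condition 2.1, which Bernoulli rewards satisfy. Throughout, $K$ and $T$ are positive integers, and all implied constants are absolute.

**Theorem 1.1** (Proved in Section 3.3). *For every $K$ there is an oblivious policy, not depending on $T$, with the following property. Under Condition 2.1, for every $n$, every exchangeable prior and every $T\ge K$, its expected per-step reward over the first $KT$ steps is at least*
$$OPT(T)-O(1/K).$$

For budgeted learning, extra plays are exponentially more effective.

**Theorem 1.2** (Proved in Section 3.5). *Under Condition 2.1, for all $n,T,K$ there is an oblivious policy with at most $KT$ plays whose expected payoff, for every exchangeable prior, is at least*
$$BL(T)-O(e^{-K/2}).$$
*If $K\ge 2+\ln\min(n,T)$, the error term can be dropped.*

The rate in Theorem 1.1 is optimal. The rate in Theorem 1.2 is optimal up to the constant in the exponent. Both theorems fail for unrestricted rewards.

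**Theorem 1.3** (Proved in Section 4). *Consider any oblivious policy with $KT$ plays.*

*(a) If $n=T\ge1280K$, there is an i.i.d. prior on Bernoulli arms for which its per-step reward is at most $OPT(T)-1/(640K)$.*

*(b) For an absolute constant $C$, if $n=T\ge e^{CK}$, there is an i.i.d. prior on Bernoulli arms for which its budgeted learning payoff is at most $BL(T)-e^{-CK}$.*

*(c) If $T\ge100$, $n=\lfloor T/4\rfloor$, and arbitrary reward distributions on $[0,1]$ are allowed, then in either problem some exchangeable prior forces a gap of $\Omega(K^{-1/2})$.*

**Our policy and its connection to Successive Rejects.** The policy is shown in Figure 1. There $S_i(s)$ is the sum of the first $s$ rewards of arm $i$ in the current call of Beam.

---

**Beam$(t,L,y)$**, for $L\le t$ and $y\in[0,1]$

1. Relabel the arms uniformly at random, and make all of them active.
2. For $s=1,\dots,L$:
   - (a) Keep the $\lfloor t/s\rfloor+1$ active arms with the largest $S_i(s-1)$, or all of them if there are fewer. Break ties by label if $s=1$, and at random otherwise.
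   - (b) Play each active arm once.
   - (c) Drop every arm with $S_i(s)<sy-2s^{2/3}$.
3. The remaining arms are the *survivors*. If there are any, the *winner* is the one with the largest $S_i(L)$, with ties broken at random.

**Aspiration Policy**, for $K\ge54$

Set $k=\lfloor K/6\rfloor$ and $y=0$, and take any arm as the *incumbent*. Stage $j=0,1,2,\dots$ lasts $kt$ plays, where $t=2^j$.

1. Run Beam$(t,\min(k,t),y)$.
2. Spend the rest of the stage running MOSS on the survivors and the incumbent.
3. Reset $y$ to the average reward in Step 2. The new incumbent is the arm played at a uniformly random time of Step 2.

**Figure 1:** The Aspiration Policy.

---

Without the *floor* in Step 2(c), Beam is Successive Rejects [2] with a slightly different schedule. Its harmonic schedule costs a logarithmic factor in plays. The floor keeps that factor out of the lost reward: on every sample path, Beam earns at least $y$ per play, minus $O(t)$ in total.

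The floor can also discard the arm that the optimum would have found. We show that this is affordable, because the optimum itself spends the early part of its horizon with little information.

The main tool, Theorem 3.1, descends from results in ranking and selection. Eaton [8] showed that choosing the empirical leaders is optimal after equal sampling. Gupta and Miescke [14] extended this, under log-concavity, to procedures that sample and eliminate in stages. We use their condition and the transposition ordering of [17]. Our extension covers floors, and competitors that play in any order and may return to arms they had set aside.

**Other Applications.** At equal horizons, Theorem 1.3(a) rules out vanishing regret. For any one prior, however, few horizons are bad, and the rate of [10] holds on average.

**Corollary 1.4** (Proved in Section 3.3). *Let $T=2^J$ with $J\ge2$. Under Condition 2.1, there is an oblivious policy such that, for every exchangeable prior, its computational regret averaged over the horizons $2,4,\dots,T$ is $O(\log\log T/\log T)$.*

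Section 3.4 gives the analogue of Theorem 1.1 for discounted rewards, where the benchmark for i.i.d. priors is the Gittins index policy.

## 2 Preliminaries

Given the parameters of the arms, all rewards are independent, and the rewards of each arm are identically distributed. Policies may be randomized. The *computational regret* of a policy at horizon $N$ is $OPT(N)$ minus its expected per-step reward over $N$ steps.

The function $BL$ is non-decreasing. The arm played at step $t$ is chosen after fewer than $t$ plays, so its expected mean is at most $BL(t)$. Hence
$$OPT(T)\le\frac1T\sum_{t=1}^T BL(t).\tag{1}$$

**Condition 2.1 (Log-concave rewards).** The rewards of arm $i$ lie in $[0,1]$ and have density $h(x)e^{\theta_i x-A(\theta_i)}$ with respect to a measure $\lambda$. Here $\lambda$ is Lebesgue measure, or counting measure on the integer multiples of a fixed number. The function $h$ is common to all arms and is log-concave on the line or lattice; in particular, its support has no gaps.

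The mean $p_i$ is non-decreasing in $\theta_i$. Bernoulli rewards, scaled binomials, and truncated Gaussians with a common variance parameter all satisfy the condition. Our policies do not need to know $h$. Bernoulli means equal to $0$ or $1$ are covered by continuity: replace $p_i$ by $\eta+(1-2\eta)p_i$ and let $\eta\to0$.

We use three known results.

**Lemma 2.2 (Hoeffding's inequality).** *If $S$ is a sum of $s$ independent variables in $[0,1]$, then $\Pr[S<\mathbb ES-a]\le e^{-2a^2/s}$ for $a>0$.*

**Lemma 2.3 (Harris's inequality [15]).** *Two increasing events of a family of independent real random variables are non-negatively correlated.*

**Lemma 2.4 (MOSS [1]).** *For $m$ arms with rewards in $[0,1]$ and a given horizon $M$, the oblivious policy MOSS satisfies*
$$\mathbb E\sum_{u=1}^M\Big(\max_i p_i-p_{I_u}\Big)\le49\sqrt{mM},$$
*where $I_u$ is the arm played at step $u$.*

The summands in Lemma 2.4 are non-negative, so the bound also holds for every prefix of the run.

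## 3 Oblivious Regret: Upper Bounds for Exchangeable Priors

Condition 2.1 is assumed throughout this section.

### 3.1 An Exact Comparison Theorem

Fix a depth $L$, positive integer *widths* $w_1,\dots,w_L$, and real *floors* $\ell_1,\dots,\ell_L$.

- A policy is *$w$-bounded* if it plays no arm more than $L$ times and, for each $s$, gives an $s$-th play to at most $w_s$ arms.
- An arm *qualifies* if it has been played $L$ times and $S_i(s)\ge\ell_s$ for all $s\le L$.
- The *$(w,\ell)$-beam* is Beam with $w_s$ in Step 2(a) and $\ell_s$ in Step 2(c).

**Theorem 3.1.** *For every exchangeable prior, every $w$-bounded policy and every $x$,*
$$\Pr[\text{the $(w,\ell)$-beam has a winner of mean}\ge x]\ \ge\ \Pr[\text{the policy chooses a qualifying arm of mean}\ge x].$$

The competing policy may know the prior and $x$. For the proof, we reveal to it the sorted list of partial sums at every depth. What remains hidden is how consecutive lists are matched, and these matchings turn out to be independent.

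Draw $L$ rewards for every arm in advance, and put $S_i(L+1)=\theta_i$. For $1\le s\le L+1$, let $\rho_s(i)$ be the rank of $S_i(s)$ among all $n$ arms. Rank $1$ is the largest, and ties are broken by independent uniform variables. Put $\rho_0(i)=i$.

Let $Z$ consist of the sorted lists at all levels, including the tie-breakers. Define the permutations
$$\sigma_s=\rho_s\circ\rho_{s-1}^{-1},\qquad 1\le s\le L+1.$$

Call a random permutation *aligned* if $\Pr[\sigma]\ge\Pr[\sigma\circ(a\,b)]$ whenever $a<b$ and $\sigma(a)<\sigma(b)$.

**Lemma 3.2.** *Given $Z$, the permutations $\sigma_1,\dots,\sigma_{L+1}$ are independent and aligned.*

*Proof.* Let $\kappa_s(u,v)=h(v-u)$ for $s\le L$, and let $\kappa_{L+1}(u,\theta)=e^{\theta u-LA(\theta)}$. For $u\ge u'$ and $v\ge v'$,
$$\kappa_s(u,v)\,\kappa_s(u',v')\ge\kappa_s(u,v')\,\kappa_s(u',v).\tag{2}$$
For $s=L+1$ this is immediate. For $s\le L$ it follows from log-concavity, because $v-u$ and $v'-u'$ lie between $v'-u$ and $v-u'$ and have the same sum.

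With respect to the product of $\lambda^{nL}$, the prior, and the law of the tie-breakers, the array $(S_i(s))$ has density
$$\prod_{s=1}^{L+1}\prod_{i=1}^n\kappa_s\big(S_i(s-1),S_i(s)\big)=\prod_{s=1}^{L+1}\prod_{r=1}^n\kappa_s\big(z_{s-1,r},\,z_{s,\sigma_s(r)}\big).$$
Here $z_{s,r}$ is the value of rank $r$ at level $s$, and $z_{0,r}=0$.

The reference measure is invariant under permuting each level separately; at level $L+1$ this is exchangeability. It is therefore the product of a measure on $Z$ and counting measure on $(\rho_1,\dots,\rho_{L+1})$, or equivalently on $(\sigma_1,\dots,\sigma_{L+1})$. The product form of the density gives independence, and (2) gives alignment. ∎

**The ranking game.** Condition on $Z$ and on the policy's random seed. The $s$-th play of arm $i$ can be simulated by *querying* $\sigma_s$ at the point $\rho_{s-1}(i)$, since the answer $\rho_s(i)$ determines $S_i(s)$.

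The ranks at level $s\le L$ that meet the floor form an initial segment $R_s$ of $[n]$. The ranks at level $L+1$ with mean at least $x$ form an initial segment $R_{L+1}$.

A query is *live* if its arm has met all floors so far. Choosing a qualifying arm is a live query to $\sigma_{L+1}$. It ends the game, and it wins if the answer lies in $R_{L+1}$. Any other ending loses. Put $w_{L+1}=1$.

Fix a state of the game before its end. For each $s$, let

- $Q_s$ be the set of points at which $\sigma_s$ has been queried;
- $W_s$ be the set of level-$(s-1)$ ranks of the arms that have had exactly $s-1$ plays and have met all floors;
- $c_s$ be $w_s$ minus the number of live queries made to $\sigma_s$.

The history only specifies the values of each $\sigma_s$ on $Q_s$. Given the state, the permutations are therefore still independent, and the alignment inequality still holds for $a,b\notin Q_s$.

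Write $\mathrm{top}_c(X)$ for the $\min(c,|X|)$ smallest elements of $X$. The *greedy continuation* from the state sets $B_0=\emptyset$, and for $s=1,\dots,L+1$ queries $\sigma_s$ on
$$B_s=\mathrm{top}_{c_s}(X_s),\qquad X_s=W_s\cup\big(\sigma_{s-1}(B_{s-1})\cap R_{s-1}\big),$$
where $X_1=W_1$. From the initial state this is the $(w,\ell)$-beam, whose random relabeling does not change an exchangeable prior.

For $B\subseteq[n]\setminus Q_s$, let $F_s(B)$ be the probability of winning, given the state, if we take $B_s=B$ and continue greedily. For $s=L+1$ we require $|B|\le1$. An *improvement* of a set either adds an element, or replaces an element by a smaller one not in the set.

**Lemma 3.3.** *An improvement within the domain of $F_s$ does not decrease $F_s$.*

*Proof.* By independence, $F_s(B)=\mathbb E\,G_s(\sigma_s(B))$, where $G_{L+1}(D)=\mathbf 1[D\cap R_{L+1}\neq\emptyset]$ and
$$G_s(D)=F_{s+1}\Big(\mathrm{top}_{c_{s+1}}\big(W_{s+1}\cup(D\cap R_s)\big)\Big)\qquad(s\le L).$$
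The sets $D$ that occur avoid $\sigma_s(Q_s)$, which contains $W_{s+1}$ and $Q_{s+1}$.

Three operations appear here: intersecting with an initial segment, taking the union with a fixed disjoint set, and applying $\mathrm{top}_c$. Each turns an improvement into an improvement or into no change. By backward induction, we may therefore assume that improvements do not decrease $G_s$. For $s=L+1$ this is clear.

Adding an element to $B$ adds an element to $\sigma_s(B)$, so it does not decrease $F_s$.

Now let $B=C\cup\{b\}$ and $B'=C\cup\{a\}$ with $a<b$. Pairing each permutation $\sigma$ with $\sigma\circ(a\,b)$ gives
$$F_s(B')-F_s(B)=\sum_{\sigma:\ \sigma(a)<\sigma(b)}\big(\Pr[\sigma]-\Pr[\sigma\circ(a\,b)]\big)\big(G_s(\sigma(B'))-G_s(\sigma(B))\big).$$
The sum runs over permutations consistent with the state. In each term, both factors are non-negative. ∎

*Proof of Theorem 3.1.* Let $V$ be the winning probability of the greedy continuation from the current state. After the game ends, let $V$ be the indicator of a win. We show that no move increases $V$ in expectation.

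A query that is not live changes none of the $W_s$ or $c_s$. The greedy continuation is then the same function of the permutations as before, so the expectation of $V$ is unchanged. Ending the game without a qualifying arm sets $V$ to zero.

Consider a live query to $\sigma_s$ at $b\in W_s$. We have $c_s\ge1$, because the policy is $w$-bounded. Compare the greedy continuation with the strategy that queries $b$ first and then continues greedily.

The two make the same queries to $\sigma_1,\dots,\sigma_{s-1}$. These determine the set $X_s$, which contains $b$ and is independent of $\sigma_s,\dots,\sigma_{L+1}$. In total, their new queries to $\sigma_s$ are
$$\mathrm{top}_{c_s}(X_s)\qquad\text{and}\qquad\{b\}\cup\mathrm{top}_{c_s-1}(X_s\setminus\{b\}),$$
respectively. Both treat the answers greedily afterwards. The first set equals the second or is an improvement of it. By Lemma 3.3, the query does not increase $V$ in expectation.

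Thus $V$ is a supermartingale over a bounded number of moves, and the policy wins with probability at most the initial value of $V$. Averaging over $Z$ and the seed completes the proof. ∎

### 3.2 Properties of Beam

We now take $w_s=\lfloor t/s\rfloor+1$ and $\ell_s=sy-2s^{2/3}$. When $y=0$, the floor never binds. Let $P_t$ denote the mean of the winner of Beam$(t,t,0)$.

**Lemma 3.4.** *For every exchangeable prior, $\mathbb E P_t\ge BL(t)$.*

*Proof.* Take a policy with at most $t$ plays. After it chooses an arm, play that arm until it has $t$ plays. At most $\lfloor t/s\rfloor$ other arms have $s$ or more plays, so the extended policy is $w$-bounded. Apply Theorem 3.1 and integrate over $x$. ∎

The next lemma shows that the floor loses at most a quarter of the available gain over $y$.

**Lemma 3.5.** *Fix the vector $p$ of means. Let $M$ be the largest mean of a survivor of Beam$(t,L,y)$, or $0$ if there is none. Then*
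$$\mathbb E[\max(y,M)\mid p]\ \ge\ \tfrac14\,y+\tfrac34\,\mathbb E[P_t\mid p].$$

*Proof.* All probabilities are conditional on $p$. The random relabeling turns $p$ into an exchangeable prior, so Theorem 3.1 applies.

Let $x>y$, and consider an arm $i$ with $p_i\ge x$. By Lemma 2.2, its partial sums violate some floor $\ell_s$ with probability at most
$$\sum_{s\ge1}e^{-8s^{1/3}}\le\int_0^\infty e^{-8u^{1/3}}\,du=\frac6{512}<\frac14.$$

In Beam$(t,t,0)$, fix the relabeling, the tie-breakers and the rewards of the other arms. If $i$ wins, then raising its rewards changes none of the active sets, and $i$ still wins. Winning and meeting all the floors $\ell_s$ are thus increasing events in the rewards of $i$.

Apply Lemma 2.3 and sum over $i$. The winner of Beam$(t,t,0)$ then has mean at least $x$ and meets all the floors $\ell_s$ with probability at least $\frac34\Pr[P_t\ge x]$.

Beam$(t,t,0)$ is $w$-bounded. By Theorem 3.1, Beam$(t,t,y)$ has a winner of mean at least $x$ with at least this probability. That winner is a survivor at depth $L$, so $\Pr[M\ge x]\ge\frac34\Pr[P_t\ge x]$. Integrating over $x>y$ gives
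$$\mathbb E(M-y)^+\ge\tfrac34\,\mathbb E(P_t-y)^+\ge\tfrac34(\mathbb EP_t-y).\qquad∎$$

**Lemma 3.6.** *Beam$(t,L,y)$ makes at most $t(2+\ln L)$ plays and has at most $t/L+1$ survivors. Whenever it has made $m$ plays, its total reward is at least $my-12t$.*

*Proof.* The first two claims follow from the widths and from $L\le t$.

An arm with $\tau\ge2$ plays met the floor at depth $\tau-1$. Its total reward is therefore at least $(\tau-1)y-2(\tau-1)^{2/3}\ge\tau y-3\tau^{2/3}$. The last bound also holds for $\tau=1$.

At most $t+1$ arms are played. The most played arm has $\tau\le t$, and the $(r+1)$-st most played has $\tau\le t/r$. Therefore
$$\sum\tau^{2/3}\le t^{2/3}+\sum_{r=1}^t(t/r)^{2/3}\le4t.\qquad∎$$

### 3.3 Analysis

For $K<54$, Theorem 1.1 holds for any policy by the choice of constant. We assume $K\ge54$, so that $k\ge9$.

Let $Y_j$ be the largest mean among the arms given to MOSS in stage $j$. Let $y_j$ be the value of $y$, and $a_j$ the mean of the incumbent, at the end of that stage. Put
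$$\delta_j=\frac1k+\frac1{\sqrt{k2^j}}.$$

With $t=2^j$, Beam uses at most $t(2+\ln k)\le kt/2$ plays. MOSS therefore runs for at least $kt/2$ plays, on at most $t/k+3$ arms. By Lemma 2.4, its total regret against $Y_j$ is at most
$$49\sqrt{t^2+3kt}=O(kt\,\delta_j).\tag{3}$$

Given the start of the MOSS run, $y_j$ differs from the average of the played means by an average of bounded martingale differences. This difference has second moment $O(1/(kt))$. Since every played mean is at most $Y_j$, (3) gives
$$\mathbb E|a_j-Y_j|+\mathbb E|y_j-Y_j|=O(\delta_j).\tag{4}$$

Let $G$ be an independent non-negative integer variable with $\Pr[G\ge g]=4^{-g}$. Note that $\mathbb E\,2^G=3/2$. The next lemma says that the policy trails the optimal learner by $G$ doublings of the budget.

**Lemma 3.7.** $\ \mathbb EY_j\ge\mathbb E\,BL\big(2^{(j-G)^+}\big)-O(\delta_j)$.

*Proof.* In stage $0$ we have $y=0$, so $\mathbb EY_0\ge BL(1)$ by Lemma 3.4.

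For $j\ge1$, let $M$ be as in Lemma 3.5 for the call of Beam in stage $j$. Then
$$Y_j=\max(a_{j-1},M)\ge\max(y_{j-1},M)-|y_{j-1}-a_{j-1}|.$$
This call uses fresh rewards and a fresh relabeling. Lemma 3.5 therefore applies given $p$ and the earlier stages. Taking expectations and using Lemma 3.4 and (4),
$$\mathbb EY_j\ge\tfrac34\,BL(2^j)+\tfrac14\,\mathbb EY_{j-1}-O(\delta_j).$$
Unroll this recurrence. Since $\delta_{j-g}\le2^{g/2}\delta_j$, the errors sum to $O(\delta_j)$. ∎

**Lemma 3.8.** *Let $\tau_u=\lceil u\,2^{-G}/(4k)\rceil$. For every $N$, the expected total reward of the first $N$ steps is at least*
$$\sum_{u=1}^N\mathbb E\,BL(\tau_u)-O(N/K+K).$$

*Proof.* Consider the first $m$ plays of a stage $j\ge1$, and let $t=2^j$. By Lemma 3.6, the plays made by Beam earn at least $y_{j-1}$ each, minus $12t$ in total. The plays made by MOSS earn $Y_j\ge a_{j-1}$ each in expectation, minus at most the quantity (3). By (4), the expected reward of the $m$ plays is at least
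$$m\,\mathbb E\min(y_{j-1},a_{j-1})-O(kt\,\delta_j)\ \ge\ m\,\mathbb EY_{j-1}-O(kt\,\delta_j).$$

A step $u$ in stage $j$ has $u<k2^{j+1}$, so $2^{(j-1-G)^+}\ge\tau_u$. By Lemma 3.7, the $m$ plays earn at least the sum of their terms $\mathbb E\,BL(\tau_u)$, minus $O(2^j+\sqrt{k2^j})$.

Every stage $j\ge1$ that begins by step $N$ has $k2^j\le2N$. These errors therefore sum to $O(N/k+\sqrt N)$. Stage $0$ loses at most $k$. Finally, $\sqrt N\le N/K+K$. ∎

*Proof of Theorem 1.1.* Let $N=KT$, and let $U$ be uniform on $\{1,\dots,N\}$ and independent of $G$. Since $T\ge K$, Lemma 3.8 shows that the per-step reward is at least $\mathbb E\,BL(\tau_U)-O(1/K)$.

For each positive integer $z$,
$$\Pr[\tau_U\le z]=\Pr[U\le4kz\,2^G]\le\frac{4kz\,\mathbb E2^G}{KT}=\frac{6kz}{KT}\le\frac zT.$$
So $\tau_U$ stochastically dominates the uniform distribution on $\{1,\dots,T\}$. As $BL$ is non-decreasing, (1) gives $\mathbb E\,BL(\tau_U)\ge OPT(T)$. ∎

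*Proof of Corollary 1.4.* Take $K=2^b$ with $J\le K<2J$. For $j\ge2b$, Theorem 1.1 bounds the computational regret at horizon $2^j$ by
$$OPT(2^j)-OPT(2^{j-b})+O(1/K).$$
Summed over $j\le J$, the differences telescope to at most $b$. The horizons with $j<2b$ contribute at most $2b$. The average is $O(b/J+1/K)=O(\log J/J)$. ∎

### 3.4 Connection to the Gittins Index

The normalized $\beta$-discounted reward of a policy is $(1-\beta)\sum_{u\ge1}\beta^{u-1}r_u$, where $r_u$ is its expected reward at step $u$. Let $\Gamma(\beta)$ be the Bayesian optimum. For i.i.d. priors it is attained by the Gittins index policy [9].

**Corollary 3.9.** *Let $K\ge54$ and $1-1/K\le\beta<1$. Under Condition 2.1 and any exchangeable prior, the normalized $\beta^{1/K}$-discounted reward of the Aspiration Policy is at least $\Gamma(\beta)-O(1/K)$.*

*Proof.* Put $\gamma=\beta^{1/K}$, and let $U$ be independent with $\Pr[U\ge u]=\gamma^{u-1}$. The normalized discounted reward is $1-\gamma$ times the expected total reward of the first $U$ steps. By Lemma 3.8, it is at least
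$$\mathbb E\,BL(\tau_U)-O\big(1/K+K(1-\gamma)\big).$$
Here $K(1-\gamma)\le\ln(1/\beta)=O(1/K)$. By Jensen's inequality,
$$\Pr[\tau_U\le z]=1-\mathbb E\,\gamma^{4kz2^G}\le1-\gamma^{6kz}\le1-\beta^z.$$
Hence $\mathbb E\,BL(\tau_U)\ge(1-\beta)\sum_{t\ge1}\beta^{t-1}BL(t)\ge\Gamma(\beta)$. ∎

### 3.5 Budgeted Learning

*Proof of Theorem 1.2.* The number of plays made by Beam$(T,T,0)$ is
$$\sum_{s=1}^T\min\big(n,\lfloor T/s\rfloor+1\big)=T+\sum_{r=1}^{n-1}\lfloor T/r\rfloor\le T\big(2+\ln\min(n,T)\big).$$
If $K\ge2+\ln\min(n,T)$, choose its winner and apply Lemma 3.4.

Otherwise we may assume $K\ge3$. Set $L=\lfloor e^{K-3}\rfloor$, which is less than $T$. Beam$(T,L,0)$ uses at most $(K-1)T$ plays and leaves at most $2T/L$ survivors. These include the arm that would win if the run continued to depth $T$. By Lemma 3.4, the best survivor has expected mean at least $BL(T)$.

Run MOSS on the survivors for $T$ plays, and choose the arm played at a uniformly random step. By Lemma 2.4, this loses at most $49\sqrt{2/L}=O(e^{-K/2})$. ∎

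## 4 Lower Bounds

### 4.1 Finite Horizon

We use two priors that differ by a rare better arm, as in [16].

*Proof of Theorem 1.3(a).* Under the prior $\mathcal D_0$, each mean is $0$ or $1/2$ with equal probability. The prior $\mathcal D_1$ is obtained by independently changing each mean to $1$ with probability $\alpha=20/T$.

Under $\mathcal D_0$, try new arms until one yields a $1$, and then stay with it. This takes at most four trials in expectation, so $OPT(T)\ge1/2-2/T$.

Under $\mathcal D_1$, move to a new arm after every $0$. The expected number of zeros is at most $1/\alpha$, so $OPT(T)\ge0.95$.

Let $m$ be the expected number of distinct arms that the oblivious policy plays under $\mathcal D_0$. A first play has expected reward $1/4$, so its per-step reward under $\mathcal D_0$ is at most $1/2-m/(4KT)$.

Couple its runs under the two priors so that they agree until a changed arm is played. This happens with probability at most $\alpha m$. Its per-step reward under $\mathcal D_1$ is thus at most $1/2+\alpha m$.

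If $m\le T/80$, the gap under $\mathcal D_1$ is at least $0.2$. Otherwise the gap under $\mathcal D_0$ is at least $1/(320K)-2/T\ge1/(640K)$. ∎

### 4.2 Budgeted Learning

Let $\Pr_0$ refer to Bernoulli arms that all have mean $1/2$. For an integer $d\ge2$, let $\Pr_{i,d}$ refer to the case where arm $i$ alone is *good*, with mean $1/2+1/(2d)$. The *walk* of an arm is its number of ones minus its number of zeros. Let $D_i\ge0$ be the maximum that the walk of arm $i$ reaches.

**Lemma 4.1.** *If a policy makes at most $B$ plays and chooses the arm $I$, then*
$$\sum_i\Pr\nolimits_{i,d}[I=i]\le e+e\sum_i\Pr\nolimits_0[D_i\ge d]\qquad\text{and}\qquad\sum_i\mathbb E_0D_i^2\le4B.$$

*Proof.* Stop when the walk of arm $i$ reaches $d$, or when the policy ends. The event $E_i=\{D_i\ge d\}\cup\{I=i\}$ is determined by then. If $\xi_1,\xi_2,\dots$ are the steps of the walk so far, the likelihood ratio of $\Pr_{i,d}$ to $\Pr_0$ is
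$$\prod_u(1+\xi_u/d)\le\exp\Big(\sum_u\xi_u/d\Big)\le e.$$
Hence $\Pr_{i,d}[I=i]\le e\Pr_0[E_i]$. Summing over $i$ gives the first claim.

Under $\Pr_0$, each walk is a martingale. Its final second moment is the expected number of plays of its arm. Doob's $L^2$ inequality gives the second claim. ∎

*Proof of Theorem 1.3(b).* Let $J=10^7K$, and suppose $n=T\ge10^7\cdot4^J$. We have $\sum_{j\ge1}4^j\,\mathbf 1[D_i\ge2^j]\le\frac43D_i^2$. By Lemma 4.1, some $d\in\{2,4,\dots,2^J\}$ therefore satisfies
$$\sum_i\Pr\nolimits_0[D_i\ge d]\le\frac{6KT}{Jd^2}.$$
Fix this $d$. If there is exactly one good arm, placed uniformly, the oblivious policy chooses it with probability at most
$$\frac eT+\frac{6eK}{Jd^2}\le\frac{2\cdot10^{-6}}{d^2}.$$

A policy that knows $d$ can run MOSS for $T$ plays on the first $m=\lfloor T/(200d)^2\rfloor$ arms, and choose the arm played at a random step. If the good arm is among them, Lemma 2.4 bounds the failure probability by $98d\sqrt{m/T}<1/2$. This policy succeeds with probability at least $m/(2T)\ge10^{-5}/d^2$. Its advantage is thus at least $g=8\cdot10^{-6}/d^2$.

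Now let each arm be good independently with probability $\zeta/T$, where $\zeta=g/2$. There is exactly one good arm with probability at least $\zeta(1-\zeta)$. There are two or more with probability at most $\zeta^2/2$. The advantage in choosing a good arm is therefore at least
$$\zeta(1-\zeta)g-\zeta^2/2\ge g^2/4.$$
The gap in payoff is at least $g^2/(8d)=\Omega(2^{-5J})=e^{-O(K)}$. ∎

### 4.3 Unrestricted Rewards

Following an idea of [10], we let the rewards carry tags that only the prior can interpret.

*Proof of Theorem 1.3(c).* Let $d=\lceil12\sqrt K\rceil$, $\Delta=1/(2d)$ and $\eta=\Delta/16$. For each $g\in[n]$, define an exchangeable prior as follows. Draw a uniform permutation $\pi$ of $[n]$. Arm $i$ pays $(1-\eta)X+\eta\,\pi(i)/n$, where $X$ is Bernoulli. The mean of $X$ is $1/2+\Delta$ if $\pi(i)=g$, and $1/2$ otherwise.

One play reveals the tag $\pi(i)$. A policy that knows $g$ finds the good arm within $n\le T/4$ plays. In either problem, its value is at least $(1-\eta)(1/2+3\Delta/4)$.

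Now draw $g$ uniformly. The position of the good arm is then uniform and independent of the tags, so an oblivious policy can use the tags only as random bits. Let $I$ be its chosen arm or, in the finite-horizon problem, the arm it plays at a uniformly random step. By Lemma 4.1 and Markov's inequality, $I$ is good with probability at most
$$\frac en\Big(1+\frac{4KT}{d^2}\Big)\le\frac e{25}+\frac{20e}{144}<\frac12.$$
Its value, averaged over $g$, is at most $(1-\eta)(1/2+\Delta/2)+\eta$. For some $g$, the gap is therefore at least $(1-\eta)\Delta/4-\eta\ge\Delta/8$. ∎
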